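# The Detection Boundary for a Jump in the Variance under Short-Range Dependent Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest jump in the variance that can be detected in a time series consisting of an unknown trend with a given Lipschitz bound and a rescaled stationary noise. We do so for every Gaussian noise satisfying the $\beta$-mixing condition of Schmidt, Wornowizki, Fried and Dehling. The familiar rate $n^{-1/2}$ is optimal unless the spectral density has a zero of order at least four at a non-zero frequency, or of order at least six at frequency zero. In these cases the optimal rate is polynomially faster, for instance $n^{-3/5}(\log n)^{1/5}$ for the moving average with weights $(1,2,1)$. We prove matching lower bounds and, for binomial moving averages, find the exact limit of the minimax power. One scan test attains all the faster rates without knowledge of the spectrum. Its size tends to zero for every fixed noise in the model, Gaussian or not. The gain is lost for Lipschitz changes of the variance, and also if the level must hold uniformly over non-Gaussian noise.

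## 1. Introduction

Tests for a constant variance are usually built from sums of squared observations. Inclán and Tiao [13] use cumulative sums of squares for independent data. Dette, Wu and Zhou [4] allow for dependence and a smooth trend, and their test detects changes of order $n^{-1/2}$ (see their Remark 3.1). Schmidt, Wornowizki, Fried and Dehling [17] propose Gini's mean difference $U(n)$ of logarithmic block variances in the model

$$X_i=\sigma(i/n)\,Y_i+\mu(i/n),\qquad i=1,\dots,n, \tag{1}$$

where $\mu$ is Lipschitz-continuous, $\sigma$ is càdlàg and $Y$ is stationary and absolutely regular. Dehling, Giraudo and Schmidt [3] extend this approach to other local moments. The local alternatives simulated in [17] are again of order $n^{-1/2}$. Smaller relative changes of the block variances alter the scaled statistic $\sqrt n\,U(n)$ only by $o(1)$.

Minimax lower bounds are available for independent noise. Kotekal and Kundu [15] treat a Hölder variance function in the presence of a Hölder mean, and Brutsche and Riepl [2] obtain exact constants in the supremum norm. None of their rates is faster than $n^{-1/2}$.

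We ask how small a jump of $\sigma$ can be detected in model (1) by any test. For Gaussian noise we find the exact rate, and it can be much faster than $n^{-1/2}$. Take

$$Y_i=e_i+2e_{i-1}+e_{i-2}$$

with independent standard normal $e_i$, a process covered by the theory in [17]. For a jump at an unknown place in the middle half of the sample, and a trend with a given Lipschitz bound, the detection boundary is $n^{-3/5}(\log n)^{1/5}$. Binomial weights of higher order give exponents arbitrarily close to $-1$.

The reason is that $\sigma$ multiplies the dependent noise and not its innovations. A jump of $\sigma$ then produces a short impulse, which is visible at frequencies where the noise has almost no energy. By a theorem of Ibragimov [11], the mixing condition forces the spectral density to have finitely many zeros, each of even integer order. This makes a complete list of rates possible.

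It is classical that a spectral zero speeds up the estimation of a mean (Vitale [18], Adenstedt [1]). We are not aware of a corresponding result for changes in the variance. Our proofs use multiscale scanning and mixtures over locations as in Lepski and Tsybakov [16] and Dümbgen and Spokoiny [6], an optimal recovery duality in the spirit of Donoho [5], and random trends as in Wang et al. [20]. The additional difficulty here is that the impulse is a function of the noise, whereas the trend that has to hide it may not depend on the noise.

Section 2 states the main results, and Section 3 explains the steps of their proofs. Section 4 treats constant means, smooth changes and non-Gaussian noise. The remaining proofs are in the appendix. All results are asymptotic, and we make no claim about moderate sample sizes.

## 2. Main Results

### 2.1. Basic Definitions and Assumptions

Let $(Y_i)_{i\in\mathbb Z}$ be strictly stationary with mean zero and positive variance. We absorb the baseline scale into $Y$. As in [17], we assume that for some $\vartheta>0$,

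$$\text{(A1)}\quad \mathbb E|Y_1|^{4+2\vartheta}<\infty,\qquad\qquad \text{(A2)}\quad \sum_{k\ge1}\beta_Y(k)^{\vartheta/(2+\vartheta)}<\infty,$$

where $\beta_Y$ denotes the coefficients of absolute regularity. Since these are non-increasing, (A2) gives $k\beta_Y(k)\to0$.

Let $B$ be the backward shift, $F=B^{-1}$ and $\nabla=1-B$. Fix $\Lambda>0$ and $\alpha\in(0,1)$. Trends with Lipschitz constant $\Lambda$ correspond to

$$\mathcal M_n=\{\mu\in\mathbb R^n:\ |\nabla\mu_i|\le\Lambda/n\text{ for }2\le i\le n\}.$$

We write $\mathbb E_{\varepsilon,\tau,\mu}$ for the expectation when

$$X_i=\sigma_iY_i+\mu_i,\qquad \sigma_i=1+\varepsilon\,\mathbf 1\{i>\tau\},$$

and $\mathbb E_{0,\mu}$ when $\varepsilon=0$. Throughout, $\tau$ ranges over the integers in $[n/4,3n/4]$ and $\mu$ over $\mathcal M_n$.

**Definition 2.1.** The *minimax power* is

$$\Pi_n(\varepsilon)=\sup_\Psi\ \inf_{\tau,\mu}\ \mathbb E_{\varepsilon,\tau,\mu}\Psi,$$

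where the supremum is over all randomized tests with $\sup_\mu\mathbb E_{0,\mu}\Psi\le\alpha$. These tests may depend on $\varepsilon$ and on the law of $Y$.

Suppose that $Y$ is Gaussian and satisfies (A2). By Theorem A.1, its spectral density is $|P(\exp(\mathrm i\lambda))|^2w(\lambda)$, where $w$ is continuous and strictly positive and

$$P(z)=\prod_{\zeta}(1-\zeta z)^{m_\zeta}=\sum_{j=0}^dp_jz^j .$$

The product runs over finitely many distinct points of the unit circle, possibly none. The spectral density is even, so $P$ is real. We may therefore write $Y=P(B)e$, where $e$ is stationary and Gaussian with spectral density $w$. With $v=2\pi\min w$ and $V=2\pi\max w$, every finite complex sequence $a$ satisfies

$$v\|a\|_2^2\le\mathbb E\Big|\sum_ia_ie_i\Big|^2\le V\|a\|_2^2. \tag{2}$$

Define

$$\nu_\zeta=\begin{cases}2m_\zeta+1,&\zeta\ne1,\\ m_\zeta+3/2,&\zeta=1,\end{cases}\qquad \nu=\max_\zeta\nu_\zeta,\qquad r_n=\min\Big\{\frac1{\sqrt n},\ \frac{(n^2\log n)^{1/\nu}}{n}\Big\},$$

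with $\nu=2$ if $P=1$. The value $\nu=4$ does not occur, and $r_n=o(n^{-1/2})$ exactly when $\nu>4$.

### 2.2. Asymptotic Results

Our first result identifies $r_n$ as the detection boundary.

**Theorem 2.2.** *Let $Y$ be Gaussian and satisfy (A2), and let $\varepsilon_n\to0$. Then*

$$\Pi_n(\varepsilon_n)\to\alpha\quad\text{if }\varepsilon_n/r_n\to0,\qquad\qquad \Pi_n(\varepsilon_n)\to1\quad\text{if }|\varepsilon_n|/r_n\to\infty .$$

**Example 2.3.** For causal and invertible Gaussian ARMA processes, $r_n=n^{-1/2}$. For Gaussian white noise $e$, moving averages with unit roots have the following boundaries.

| $Y$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| $(1+B)^me$ | $n^{-1/2}$ | $n^{-3/5}(\log n)^{1/5}$ | $n^{-5/7}(\log n)^{1/7}$ | $n^{-7/9}(\log n)^{1/9}$ |
| $(1-B)^me$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-5/9}(\log n)^{2/9}$ | $n^{-7/11}(\log n)^{2/11}$ |

For the first family we can also describe the power on the boundary. For $m\ge2$, put

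$$A_m=\inf\big\{\|\phi^{(m)}\|_2+\|\phi\|_1:\ \phi\in C_c^\infty(\mathbb R),\ \phi(0)=1\big\},\qquad \rho_n=\Big(\frac{\Lambda}{2n}\Big)^{\frac{2m-1}{2m+1}}\Big(\frac{4m-2}{2m+1}\log n\Big)^{\frac1{2m+1}}.$$

Sobolev's inequality on $[0,1]$ shows that $A_m>0$.

**Theorem 2.4.** *Let $Y=(1+B)^me$ with $m\ge2$ and independent standard normal $e_i$. If $|\varepsilon_n|/\rho_n\to b\in(0,\infty)$, then*

$$\Pi_n(\varepsilon_n)\to\alpha+(1-\alpha)\,\mathbb P\big(b|W|>A_m\big),\qquad W\sim\mathcal N\Big(0,\binom{2m-2}{m-1}\Big).$$

In scan problems such as those of [2, 6, 16], the limiting power jumps to one at a critical constant. Here it increases continuously with $b$, because the size of the impulse depends on the noise at the moment of the jump.

### 2.3. Adaptation to the Unknown Noise

We now construct a test that uses only $\Lambda$. Fix a real $\phi\in C^\infty(\mathbb R)$ that vanishes outside $(-1,1)$, with $|\phi|\le1$ and with $\phi$ and $\phi'$ nowhere zero on $[-2/3,2/3]$. Define

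$$D_t(L,\omega)=\sum_{|i|<L}\phi(i/L)\,\omega^{-i}\,\nabla X_{t+i}. \tag{3}$$

Here $L\le\sqrt n$ runs over the powers of two, $\omega$ over the $L$-th roots of unity, and $L<t\le n-L$. We call $\{t-L,\dots,t+L-1\}$ the window of $D_t$.

Take the reference points $t_j=3j\lceil\sqrt n\rceil$, $1\le j\le\sqrt n/4$. Let $\hat q(L,\omega)$ be the $\lceil n^{1/8}\rceil$-th largest of the values $|D_{t_j}(L,\omega)|$. We *flag* $(t,L,\omega)$ if

$$|D_t(L,\omega)|>5\,\hat q(L,\omega)+2\Lambda L/n .$$

Let $\hat\tau$ be the value of $t$ in a flagged triple with the smallest $L$, and $\hat\tau=0$ if there is none.

Heavy tails could cause false flags. We therefore add a check of Gaussianity based on characteristic functions, an idea used by Epps [9]. Let $K_n=\lfloor\log\log n\rfloor$. Let $\mathcal U_n$ consist of the vectors $x\in\mathbb Q^{K_n}$ with sum zero whose entries are ratios of integers of modulus at most $K_n$. Let $\hat\Phi(x)$ be the average of $\exp(\mathrm i\sum_jx_jX_{t+j})$ over $0\le t<n/5$. The test $\Psi_n$ rejects if some triple is flagged and

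$$\max_{x\in\mathcal U_n}\big|\hat\Phi(2x)-\hat\Phi(x)^4\big|\le n^{-1/4}. \tag{4}$$

**Theorem 2.5.**

1. *For every fixed noise satisfying (A1) and (A2), $\sup_\mu\mathbb E_{0,\mu}\Psi_n\to0$.*
2. *Let $Y$ be Gaussian with (A2) and $\nu>4$. If $\varepsilon_n\to0$ and $|\varepsilon_n|/r_n\to\infty$, then $\inf_{\tau,\mu}\mathbb E_{\varepsilon_n,\tau,\mu}\Psi_n\to1$. Moreover, uniformly in $\tau$ and $\mu$,*

$$\hat\tau-\tau=O_{\mathbb P}\big((\varepsilon_n^{-2}\log n)^{1/(2m-1)}\big),$$

*where $m=m_\zeta$ for a point $\zeta$ with $\nu_\zeta=\nu$.*

One may thus reject whenever $\Psi_n$ or the test of [17] rejects, as in the power enhancement principle of Fan, Liao and Yao [10]. Under the assumptions of [17], and for trends in $\mathcal M_n$, the combined test keeps the asymptotic level and the consistency proved there. It also attains the optimal rate for every Gaussian noise with $\nu>4$.

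## 3. Outline and Main Ideas of the Proofs

In this section $Y=P(B)e$ is Gaussian. Constants $C$ may change from line to line and never depend on $n$, $\tau$ or $\mu$.

### 3.1. The Jump as an Impulse

For $s=(s_{1-d},\dots,s_0)\in\mathbb R^d$, define the sequence $c(s)$ by

$$c(s)_i=\sum_{j=i}^dp_js_{i-j}\quad\text{for }1\le i\le d,$$

and $c(s)_i=0$ otherwise. Let $S_\tau=(e_{\tau+1-d},\dots,e_\tau)$. The difference $\sigma_i-\sigma_{i-j}$ equals $\varepsilon$ if $i-j\le\tau<i$ and vanishes otherwise. Hence

$$\sigma_iY_i=P(B)(\sigma e)_i+\varepsilon\,c(S_\tau)_{i-\tau}. \tag{5}$$

The next lemma, in which $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, deals with the first term.

**Lemma 3.1.** *Regard $e$ as the vector $(e_{1-d},\dots,e_n)$. For every square matrix $T$, the total variation distance between the laws of $Te$ and $e$ is at most $C\|T-I\|_{\mathrm F}$.*

If $\varepsilon=o(n^{-1/2})$, then $\sigma e$ cannot be distinguished from $e$. A change of that size in the scale of the innovations is therefore undetectable. In model (1), the impulse $\varepsilon c(S_\tau)$ remains.

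### 3.2. Hiding the Impulse

We split the impulse into a part that resembles noise and a part that resembles a trend. Write $\langle c\rangle=\sum_i(-1)^ic_i$.

**Lemma 3.2.** *Let $R\ge1$. Every real sequence $c$ supported in $\{1,\dots,d\}$ can be written as $c=P(B)u+g$, where $u$ and $g$ are real, linear in $c$, supported in $\{1,\dots,\lceil R\rceil+d\}$, and*

$$\|u\|_2^2\le C\|c\|_2^2\,R^{\nu-2},\qquad \|\nabla g\|_\infty\le C\|c\|_2/R .$$

*If $P(z)=(1+z)^m$ with $m\ge2$ and $\langle c\rangle=0$, these bounds improve to $C\|c\|_2^2R^{2m-3}$ and $C\|c\|_2/R^2$. The constants do not depend on $R$.*

The following proposition turns any such splitting into a lower bound.

**Proposition 3.3.** *Let $d\ge1$ and $\varepsilon_n=o(n^{-1/2})$, and let $M_n\to\infty$ be integers with $M_n=o(n)$. Suppose that $c(s)=P(B)u_n(s)+g_n(s)$, where $u_n(s)$ and $g_n(s)$ are real, linear in $s$ and supported in $[-M_n,M_n]$. Suppose also that $\varepsilon_nu_n(s)_i\to0$ for every $s$ and $1-d\le i\le0$.*

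*Let $\mathcal K\subset\mathbb R^d$ be a bounded open set containing $0$, and let $\gamma\in(0,1)$. If, for large $n$ and all $s\in\mathcal K$,*

$$|\varepsilon_n|\,\|\nabla g_n(s)\|_\infty\le\frac\Lambda n,\qquad \varepsilon_n^2\|u_n(s)\|_2^2\le2(1-\gamma)\,v\log\frac n{M_n}, \tag{6}$$

*then $\limsup_n\Pi_n(\varepsilon_n)\le\alpha+(1-\alpha)\,\mathbb P(S_0\notin\mathcal K)$.*

### 3.3. Proof of Theorem 2.2

Let $\varepsilon_n=o(r_n)$. Trivially $\Pi_n\ge\alpha$. If $d=0$, Lemma 3.1 gives the claim. Otherwise apply Lemma 3.2 with $R=nr_n$, and put $M_n=\lceil R\rceil+d=O(\sqrt n)$. Since $R^\nu\le n^2\log n$, we get, uniformly for bounded $s$,

$$|\varepsilon_n|\,\|\nabla g\|_\infty\le\frac{C|\varepsilon_n|}{nr_n}=o(1/n),\qquad \varepsilon_n^2\|u\|_2^2\le C\,\frac{\varepsilon_n^2}{r_n^2}\,\frac{R^\nu}{n^2}=o(\log n).$$

Also $u_i=0$ for $i\le0$. Proposition 3.3 thus applies to every ball $\mathcal K$ around $0$, and $\Pi_n(\varepsilon_n)\to\alpha$.

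Now let $|\varepsilon_n|/r_n\to\infty$. For $\nu>4$, use Theorem 2.5. For $\nu<4$, let $Q$ be the average of $(\nabla X_i)^2/\mathbb E(\nabla Y_1)^2$ over $3n/4+1<i\le n$. The Gaussian process $\nabla Y$ has a bounded spectral density, so $Q=(1+\varepsilon)^2+O_{\mathbb P}(n^{-1/2})$ uniformly in $\tau$ and $\mu$. The test rejecting for $|Q-1|>|\varepsilon_n|$ has size tending to zero and power tending to one. ∎

### 3.4. Outline of the Proof of Theorem 2.4

Put

$$x_n^2=\frac{4m-2}{2m+1}\log n,\qquad L=\Big(\frac{2nx_n}{\Lambda}\Big)^{2/(2m+1)}.$$

Then

$$\rho_n=\frac{\Lambda L}{2n}=x_nL^{1/2-m},\qquad 2\log(n/L)\sim x_n^2. \tag{7}$$

Consider an alternating filter of shape $\phi$ and length $L$. The trend contributes about $\rho_n\|\phi\|_1$ in the worst case, and the noise about $\rho_n\|\phi^{(m)}\|_2$ at the worst location. The impulse contributes about $\varepsilon_nW$. This gives the achievable power. The Hahn–Banach dual of the problem defining $A_m$ gives a splitting of the impulse with the same constant, and Proposition 3.3 then yields the converse.

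### 3.5. Outline of the Proof of Theorem 2.5

Let $N_t(L,\omega)$ be the statistic (3) computed from $Y$, and let $\varsigma^2=\varsigma^2(L,\omega)=\mathbb E|N_t|^2$. At the critical scale, the trend may exceed $\varsigma$ by a factor $\sqrt{\log n}$. A threshold equal to $\sqrt{\log n}$ times a median would lose this factor in the rate. The extreme order statistic $\hat q$ avoids the loss.

**Proposition 3.4.** *Let $Y$ be Gaussian with (A2), and let $|\varepsilon|\le1/9$. With probability tending to one, uniformly in $\varepsilon,\tau,\mu$, all pairs $(L,\omega)$ satisfy $\max_t|N_t|\le2\varsigma\sqrt{\log n}$ and*

$$\tfrac12(1-|\varepsilon|)\,\varsigma\sqrt{\log n}\ \le\ \hat q\ \le\ 2(1+|\varepsilon|)\,\varsigma\sqrt{\log n}+2\Lambda L/n .$$

*On this event, no window on which $\sigma$ is constant is flagged.*

It remains to find one window that is flagged under the alternative, and to analyse the check (4).

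## 4. Extensions

### 4.1. Data with a Constant Mean

The trend is what keeps the boundary above $1/n$. Without it, arbitrarily fast polynomial rates occur.

**Proposition 4.1.** *Replace $\mathcal M_n$ by the set of constant vectors. Then Theorem 2.2 holds with $r_n=\min\{n^{-1/2},n^{1/2-m}\}$, where $m=\max_\zeta m_\zeta$, and $m=0$ if $P=1$.*

### 4.2. Smooth Changes of the Variance

The simulations in [17] include step functions and a sine wave of the same order of magnitude. For $\nu>4$ these two types of change have different detection boundaries, since smooth changes allow no gain.

**Proposition 4.2.** *Let $Y$ be Gaussian with (A2). Let $\sigma_i=1+\varepsilon_nh(i/n)$ with a fixed Lipschitz function $h$ and $\varepsilon_n=o(n^{-1/2})$. For any tests of level $\alpha$ over $\mathcal M_n$, the infimum of the power over $\mu\in\mathcal M_n$ is at most $\alpha+o(1)$.*

### 4.3. Non-Gaussian Noise

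Part 1 of Theorem 2.5, like the limit theory in [17], concerns a fixed noise law. It cannot be made uniform under moment and mixing bounds while keeping part 2.

**Proposition 4.3.** *Let $Y$ be Gaussian with (A2), and let $\varepsilon_n=o(n^{-1/2})$. There are centred stationary processes $Y^{(n)}$ with $\beta_{Y^{(n)}}(k)\le\beta_Y(k)$ for $k>d$, and with $Y_0^{(n)}\to Y_0$ in every $L^p$, $p<\infty$, that have the following property. Any tests $\Psi$ of level $\alpha$ for the samples $X_i=Y_i^{(n)}$ satisfy*

$$\limsup_n\ \min_\tau\ \mathbb E_{\varepsilon_n,\tau,0}\Psi\le6\alpha .$$

The faster rates themselves do not require Gaussian noise, as Remark A.4 shows. We have not determined the boundary for general non-Gaussian noise.

## Appendix A. Proofs

### A.1. Auxiliary Results from the Literature

**Theorem A.1** (Kolmogorov and Rozanov [14]; Ibragimov [11, §5], see also [12, Chapter V]). *For a stationary Gaussian sequence with positive variance, the maximal correlation coefficient $\varrho(k)$ is at most $2\pi$ times the strong mixing coefficient. If $\varrho(k)=O(k^{-\gamma})$ for some $\gamma\in(0,1)$, the sequence has a spectral density $|P(\exp(\mathrm i\lambda))|^2w(\lambda)$, where $P$ is a polynomial with all zeros on the unit circle and $w$ is continuous and strictly positive.*

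Under (A2), this applies with $\gamma=1/2$.

**Lemma A.2** (see Eberlein [7]). *Consider $J$ blocks of $Y$ with distance at least $k$ between consecutive blocks. Their joint law is within total variation distance $(J-1)\beta_Y(k)$ of the product of their marginal laws.*

**Lemma A.3** (von Bahr and Esseen [19]). *Independent centred random variables satisfy $\mathbb E|\sum_j\xi_j|^p\le2\sum_j\mathbb E|\xi_j|^p$ for $1\le p\le2$.*

We also use three elementary bounds. Let $N$ be complex with jointly normal, centred real and imaginary parts and $\mathbb E|N|^2=\varsigma^2>0$. Let $Z$ be standard normal, $\Delta\in\mathbb C$ and $x>0$. Then

$$\mathbb P(|N|>x\varsigma)\le2\exp(-x^2/2),\qquad \mathbb P\big(|N+\Delta|\ge x\varsigma/\sqrt2\big)\ge\mathbb P(|Z|\ge x),\qquad \mathbb P(|N|\le x\varsigma)\le2x. \tag{8}$$

For the first bound, one of the two parts must exceed $x$ times its own standard deviation. For the other two, use the part with variance at least $\varsigma^2/2$. A shift of a centred normal variable does not increase the probability of a symmetric interval.

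### A.2. Ingredients for the Lower Bounds

*Proof of Lemma 3.1.* Let $\Gamma$ be the covariance matrix of $e$ and $E=\Gamma^{-1/2}(T-I)\Gamma^{1/2}$. By (2), $\|E\|_{\mathrm F}\le\sqrt{V/v}\,\|T-I\|_{\mathrm F}$. We may assume $\|E\|_{\mathrm F}\le1/6$. The eigenvalues $\lambda_j$ of $E+E^\top+EE^\top$ then lie in $[-1/2,1/2]$. The Kullback–Leibler divergence of the two laws is

$$\tfrac12\sum_j\big(\lambda_j-\log(1+\lambda_j)\big)\le\sum_j\lambda_j^2\le9\|E\|_{\mathrm F}^2 .$$

Pinsker's inequality gives the claim. ∎

From now on, put $k_\zeta=1$ for $\zeta\ne1$ and $k_1=2$. Then $\nu_\zeta-2=(2m_\zeta-1)/k_\zeta$, and

$$(1-z)P(z)\ \text{ is divisible by }\ (1-\zeta z)^{m_\zeta+k_\zeta-1}. \tag{9}$$

*Proof of Lemma 3.2.* Let $y$ solve $P(B)y=c$ with $y_i=0$ for $i\le0$. Its generating function is $z\tilde c(z)/P(z)$ with $\deg\tilde c<d$. By partial fractions,

$$y_i=\sum_\zeta\zeta^iq_\zeta(i),\qquad i\ge1, \tag{10}$$

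where $q_\zeta$ is a polynomial of degree less than $m_\zeta$ whose coefficients are linear in $c$. Conjugate points have conjugate polynomials.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. With $L_\zeta=R^{1/k_\zeta}$, set

$$u_i=\mathbf 1\{i\ge1\}\sum_\zeta\zeta^iq_\zeta(i)\chi(i/L_\zeta),\qquad g=c-P(B)u .$$

These sequences are real and have the stated supports. Moreover,

$$\|u\|_2^2\le C\|c\|_2^2\sum_\zeta L_\zeta^{2m_\zeta-1}\le C\|c\|_2^2R^{\nu-2}.$$

Put $\psi_\zeta(x)=q_\zeta(x)(1-\chi(x/L_\zeta))$. Then $y_i-u_i=\sum_\zeta\zeta^i\psi_\zeta(i)$ for all $i\in\mathbb Z$, and $\nabla g=(1-B)P(B)(y-u)$. For $j\ge m_\zeta$, the derivative $\psi_\zeta^{(j)}$ vanishes outside $[L_\zeta/2,L_\zeta]$ and is bounded by $C\|c\|_2L_\zeta^{m_\zeta-1-j}$. Since $(1-\zeta B)(\zeta^ix_i)=\zeta^i\nabla x_i$, property (9) gives

$$\|\nabla g\|_\infty\le C\|c\|_2\sum_\zeta L_\zeta^{-k_\zeta}\le C\|c\|_2/R .$$

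If $P(z)=(1+z)^m$ and $\langle c\rangle=0$, then $\tilde c(-1)=0$, so $q_{-1}$ has degree at most $m-2$. The same estimates give the improved bounds. ∎

*Proof of Proposition 3.3.* We drop the index $n$ and write $x^\tau$ for the shifted sequence $(x_{i-\tau})_i$.

*Step 1: a simpler alternative.* Split $u=u^\bullet+u^\circ$, where $u^\bullet$ is the restriction to $\{1-d,\dots,0\}$. The $d\times d$ matrix $H$ given by $Hs=\varepsilon u^\bullet(s)$ tends to zero. Define

$$Te=\sigma e+\varepsilon u^\bullet(S_\tau)^\tau .$$

Then $\|T-I\|_{\mathrm F}^2\le n\varepsilon^2+\|H\|_{\mathrm F}^2\to0$. By (5),

$$\sigma Y=P(B)\big(Te+\varepsilon u^\circ(S_\tau)^\tau\big)+\varepsilon g(S_\tau)^\tau .$$

The coordinates $\tau+1-d,\dots,\tau$ of $Te$ equal $(I+H)S_\tau$, so the right-hand side is a function of $Te$. By Lemma 3.1, we may replace $Te$ by $e$ at a cost of $o(1)$ in total variation, uniformly in $\tau$ and $\mu$. With $\tilde S_\tau=(I+H)^{-1}S_\tau$, the data become

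$$P(B)\big(e+\varepsilon u^\circ(\tilde S_\tau)^\tau\big)+\varepsilon g(\tilde S_\tau)^\tau+\mu . \tag{11}$$

*Step 2: a random trend.* Choose $\tau_1,\dots,\tau_J$ in $[n/4,3n/4]$ with spacing $3M$ and $J\sim n/(6M)$. Fix $\delta\in(0,1)$ so small that $0$ belongs to

$$\mathcal K_\delta=\{s:\operatorname{dist}(s,\mathcal K^c)>\delta\}.$$

Let $\varpi_0$ be the uniform density on the ball of radius $\delta$ around $0$, and $\varpi_1$ the uniform density on $\mathcal K$. Draw $\theta_1,\dots,\theta_J$ from $\varpi=(1-\delta)\varpi_0+\delta\varpi_1$, independently of each other and of $e$. Put

$$\mu^\theta=\varepsilon\sum_jg(\theta_j)^{\tau_j}.$$

The differences of the summands have disjoint supports, so $\mu^\theta\in\mathcal M_n$ by (6).

Let $\Psi$ have level $\alpha$, and put $\bar\Psi(e,\theta)=\Psi(P(B)e+\mu^\theta)$. Then $\mathbb E\bar\Psi\le\alpha$. Since $g$ is linear, the data (11) with $\tau=\tau_j$ and $\mu=\mu^\theta$ arise from $P(B)e+\mu^\theta$ by two shifts: $e$ is shifted by $a_j=\varepsilon u^\circ(\tilde S_{\tau_j})^{\tau_j}$, and $\theta_j$ by $\tilde S_{\tau_j}$.

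*Step 3: likelihood ratios.* As $2\pi w\ge v$, we can write $e=\eta+e'$, where the $\eta_i$ are independent $\mathcal N(0,v)$ and $e'$ is independent of $\eta$. Let $\mathcal G$ be generated by $e'$ and by the $\eta_i$ with $\tau_j-d<i\le\tau_j$ for some $j$. Given $\mathcal G$, the vectors $a_j$ are fixed, have disjoint supports and vanish at the conditioned coordinates.

Let $I_j=\mathbf 1\{\tilde S_{\tau_j}\in\mathcal K_\delta\}$ and

$$Q_j=\frac{\varpi_0(\theta_j-\tilde S_{\tau_j})}{\varpi(\theta_j)}\exp\Big(\frac{a_j^\top\eta}{v}-\frac{\|a_j\|_2^2}{2v}\Big).$$

Since $\varpi\ge(1-\delta)\varpi_0$, the probability of acceptance after the two shifts is at least

$$(1-\delta)\,\mathbb E\big[(1-\bar\Psi)I_jQ_j\big]. \tag{12}$$

Given $\mathcal G$, the $Q_j$ are independent. On $\{I_j=1\}$, the conditional mean of $Q_j$ is one, and its first factor is bounded by a constant depending on $\delta$ and $\mathcal K$. On this event, (6) gives

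$$\mathbb E(Q_j^{1+\gamma}\mid\mathcal G)\le C\exp\Big(\frac{\gamma(1+\gamma)\|a_j\|_2^2}{2v}\Big)\le CJ^{\gamma(1-\gamma^2)}.$$

Lemma A.3, applied conditionally, yields

$$\mathbb E\Big|\frac1J\sum_jI_j(Q_j-1)\Big|^{1+\gamma}\le CJ^{-\gamma^3}\to0 .$$

The covariances of $e$ tend to zero, $M\to\infty$ and $H\to0$. Uniformly in $j\ne l$, the Gaussian pair $(\tilde S_{\tau_j},\tilde S_{\tau_l})$ therefore converges in total variation to two independent copies of the non-degenerate vector $S_0$. Thus $J^{-1}\sum_jI_j\to\mathbb P(S_0\in\mathcal K_\delta)$ in $L^2$, and $J^{-1}\sum_jI_jQ_j$ has the same limit in $L^1$.

Averaging (12) over $j$, we obtain

$$1-\Pi_n(\varepsilon)\ge(1-\delta)(1-\alpha)\,\mathbb P(S_0\in\mathcal K_\delta)-o(1).$$

Let $\delta\downarrow0$. ∎

### A.3. Proof of Theorem 2.4

We use $L$ and $x_n$ from (7). Put $W_i=(1+B)^{m-1}e_i$. Then $Y_i=W_i+W_{i-1}$, and $W_i$ has the law of $W$.

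*The achievable power.* Fix $\delta>0$ and $\phi\in C_c^\infty(\mathbb R)$ with $\phi(0)=1$. Define

$$D_t=\frac12\sum_i(-1)^i\phi(i/L)\nabla X_{t+i}=\sum_ia_iX_{t+i},\qquad a_i=\frac{(-1)^i}2\Big(\phi\Big(\frac iL\Big)+\phi\Big(\frac{i+1}L\Big)\Big).$$

By (7), the trend contributes at most $(1+o(1))\rho_n\|\phi\|_1$. Under the null hypothesis, the standard deviation of $D_t$ is

$$\|(1+F)^ma\|_2\sim L^{1/2-m}\|\phi^{(m)}\|_2=\rho_n\|\phi^{(m)}\|_2/x_n .$$

Let $t$ run over a grid in $[n/4,3n/4]$ with mesh $\lfloor L/\log n\rfloor$. It has $\exp((1+o(1))x_n^2/2)$ points. Reject if

$$\max_t|D_t|>(1+\delta)\rho_n\big(\|\phi^{(m)}\|_2+\|\phi\|_1\big). \tag{13}$$

By a union bound, the size tends to zero uniformly in $\mu$.

Under the alternative, take the grid point $t$ closest to $\tau$. The jump adds to $D_t$ the term

$$\varepsilon_n\sum_{i>\tau-t}a_iY_{t+i}=\varepsilon_na_{\tau-t+1}W_\tau+\varepsilon_n\sum_{i>\tau-t}(a_i+a_{i+1})W_{t+i}. \tag{14}$$

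Here $|a_{\tau-t+1}|\to1$, and the last sum has variance $O(1/L)$. So $D_t/\rho_n$ is normal with variance tending to $b^2\operatorname{Var}W$. Whatever its mean is, the power is at least

$$\mathbb P\big(b|W|>(1+\delta)(\|\phi^{(m)}\|_2+\|\phi\|_1)\big)-o(1).$$

If (13) fails, we can still reject with probability $\alpha-o(1)$ and keep the level. Optimizing over $\phi$ and $\delta$ shows that $\liminf\Pi_n(\varepsilon_n)$ is at least the claimed limit.

*The converse.* Equip $L^2\times L^1$ with the sum of the two norms. On the subspace of pairs $(\phi^{(m)},\phi)$, the functional $\phi(0)$ has norm $1/A_m$. By the Hahn–Banach theorem, there are $U\in L^2$ and $G\in L^\infty$, both of norm at most $1/A_m$, with

$$U^{(m)}+G=\delta_0 \tag{15}$$

in the sense of distributions, where $\delta_0$ is the Dirac mass.

The derivatives $U^{(j)}$, $j<m$, are bounded on $\{|x|\ge1\}$, by Sobolev's inequality on unit intervals. Multiply $U$ by $\chi(|x|/K)$, with $\chi$ as in the proof of Lemma 3.2. By Leibniz' rule, (15) then holds with $G$ replaced by $G\chi(|x|/K)+O(1/K)$. Given $\delta>0$, we may therefore assume that $U$ and $G$ have compact support and norms at most $(1+\delta)/A_m$.

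The function $U(x)-x_+^{m-1}/(m-1)!$ has $m$-th derivative $-G$. In particular, $U$ is continuous. Put

$$u_i^*=(-1)^iL^{m-1}U(i/L),\qquad c_i^*=(-1)^i\,\frac{\nabla^m(i_+^{m-1})}{(m-1)!},\qquad g^*=c^*-(1+B)^mu^* .$$

The sequence $c^*$ is supported in $\{1,\dots,m-1\}$ and $\langle c^*\rangle=1$. An $m$-th difference is bounded by the supremum of the $m$-th derivative. Together with Riemann sums, this gives

$$\|g^*\|_\infty\le\|G\|_\infty/L,\qquad \|u^*\|_2=L^{m-1/2}\big(\|U\|_2+o(1)\big).$$

Apply the second part of Lemma 3.2 with $R=L$ to $c(s)-\langle c(s)\rangle c^*$, and call the resulting sequences $u'(s)$ and $g'(s)$. Set

$$u_n(s)=\langle c(s)\rangle u^*+u'(s),\qquad g_n(s)=\langle c(s)\rangle g^*+g'(s).$$

Then $c(s)=(1+B)^mu_n(s)+g_n(s)$, and we can take $M_n$ of order $L$. By (7), uniformly for bounded $s$,

$$\frac n\Lambda|\varepsilon_n|\,\|\nabla g_n(s)\|_\infty\le b\,|\langle c(s)\rangle|\,\|G\|_\infty+o(1),\qquad \frac{|\varepsilon_n|\,\|u_n(s)\|_2}{x_n}\le b\,|\langle c(s)\rangle|\,\|U\|_2+o(1).$$

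For $i\le0$, we have $\varepsilon_nu_n(s)_i=O(x_n/\sqrt L)\to0$. Since $v=1$ and $2\log(n/M_n)\sim x_n^2$, Proposition 3.3 applies, with a small $\gamma$, to

$$\mathcal K=\big\{s:\ |s|<1/\delta,\ \ b\,|\langle c(s)\rangle|<A_m/(1+2\delta)\big\}.$$

Finally, let $W'$ be obtained by applying $(1+B)^{m-1}$ to the sequence $e_i\mathbf 1\{i\le0\}$. Then $c(S_0)_i=W_i'+W_{i-1}'$ for $i\ge1$. The alternating sum telescopes, so $\langle c(S_0)\rangle=-W_0'=-W_0$. Letting $\delta\downarrow0$ completes the proof. ∎

**Remark A.4.** Let the $e_i$ instead be independent and identically distributed with mean zero, variance one, a continuous law and a finite exponential moment of $|e_1|$. The largest entry of $(1+F)^ma$ is $O(L^{-1/2})$ times its Euclidean norm. Bernstein's inequality thus shows that the size of (13) still tends to zero. If $\varepsilon_n\to0$ and $|\varepsilon_n|/\rho_n\to\infty$, then (14) gives $|D_t/\varepsilon_n|=|W_\tau|+o_{\mathbb P}(1)$, so the power tends to one.

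### A.4. Proof of Theorem 2.5

*Proof of Proposition 3.4.* There are at most $2\sqrt n$ pairs $(L,\omega)$ and at most $2n^{3/2}$ triples. The bound on $N_t$ follows from the first inequality in (8).

If $\sigma$ is constant on a window, then $D_t=\sigma_tN_t+\Delta_t$, where $\Delta_t$ is deterministic and $|\Delta_t|\le2\Lambda L/n$. This applies to all reference windows except at most one, which gives the upper bound on $\hat q$.

For each of these reference windows and large $n$, (8) also gives

$$\mathbb P\Big(|D_{t_j}|\ge\tfrac12(1-|\varepsilon|)\varsigma\sqrt{\log n}\Big)\ge\mathbb P\Big(|Z|\ge\sqrt{\tfrac12\log n}\Big)\ge\frac{n^{-1/4}}{\log n}.$$

The blocks $(Y_i:|i-t_j|\le\sqrt n)$ are at distance at least $\lceil\sqrt n\rceil$ from each other. By Lemma A.2 and $k\beta_Y(k)\to0$, we may treat them as independent, for all $(L,\omega)$ at once. The expected number of exceedances is at least $n^{1/4}/(5\log n)$. By Chernoff's bound, fewer than $\lceil n^{1/8}\rceil$ occur with probability at most $\exp(-n^{1/5})$ for large $n$. A union bound over $(L,\omega)$ proves the lower bound on $\hat q$.

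On a window where $\sigma$ is constant, these bounds imply

$$|D_t|\le4\,\frac{1+|\varepsilon|}{1-|\varepsilon|}\,\hat q+\frac{2\Lambda L}n\le5\hat q+\frac{2\Lambda L}n .\qquad∎$$

*The check of Gaussianity.* Let $Y$ satisfy (A1) and (A2), and put $\Phi(x)=\mathbb E\exp(\mathrm i\sum_jx_jY_j)$. For large $n$, (4) uses only observations before the jump. Since $x$ has sum zero, the trend changes $\hat\Phi(x)$ and $\hat\Phi(2x)$ by $O(K_n^3/n)$. By the summability of $\beta_Y$, their variances are $O(K_n/n)$. Also $|\mathcal U_n|\le(2K_n+1)^{2K_n}=n^{o(1)}$. Chebyshev's inequality gives

$$\max_{x\in\mathcal U_n\cup2\mathcal U_n}|\hat\Phi(x)-\Phi(x)|=o_{\mathbb P}(n^{-1/3}),$$

uniformly in $\tau$ and $\mu$.

If $Y$ is Gaussian, then $\Phi(2x)=\Phi(x)^4$, so (4) holds with probability tending to one.

Conversely, suppose that this identity holds for all rational vectors with sum zero. Then

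$$\Phi(x)=\Phi(2^{-l}x)^{4^l}\to\exp\Big(-\tfrac12\operatorname{Var}\sum_jx_jY_j\Big)\qquad\text{as }l\to\infty .$$

By continuity, every finite linear combination of the $Y_j$ whose coefficients sum to zero is normal. Hence $(Y_i-l^{-1}\sum_{j=1}^lY_j)_i$ is a Gaussian process for every $l$, and so is its $L^2$-limit $Y$.

For non-Gaussian $Y$, the identity therefore fails at some fixed rational $x$. Padded with zeros, this vector lies in $\mathcal U_n$ for large $n$. So (4) fails with probability tending to one.

*Part 1.* For non-Gaussian noise, the claim has just been shown. For Gaussian noise, apply Proposition 3.4 with $\varepsilon=0$.

*Part 2.* Choose $\zeta$ with $\nu_\zeta=\nu$, and write $m=m_\zeta$ and $k=k_\zeta$. Let $\ell_n=(\varepsilon_n^{-2}\log n)^{1/(2m-1)}$. For large $n$,

$$\ell_n^k\le(r_n^{-2}\log n)^{1/(\nu-2)}=nr_n=o(\sqrt n).$$

Fix $K\ge1$ and take the power of two $L$ in $[K\ell_n,2K\ell_n)$. Then $L\to\infty$, $L\le\sqrt n$ eventually, and $L^k/n=o(|\varepsilon_n|)$.

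Let $\omega$ be an $L$-th root of unity closest to $\zeta$. Write $\omega=\zeta\exp(\mathrm iy/L)$ with $|y|\le\pi$. Put

$$h_i=\phi(i/L)\omega^{-i}=\zeta^{-i}\psi(i/L),\qquad \psi(x)=\phi(x)\exp(-\mathrm iyx),\qquad a=(1-F)h .$$

Then $D_t=\sum_ia_iX_{t+i}$ and $N_t=\sum_i(P(F)a)_ie_{t+i}$. Each derivative of $\psi$ is bounded uniformly in $y$. Since $(1-\zeta F)(\zeta^{-i}x_i)=\zeta^{-i}(x_i-x_{i+1})$, property (9) and (2) give

$$\varsigma\le CL^{3/2-m-k}. \tag{16}$$

At the jump, $D_\tau=N_\tau+\varepsilon_n\Xi+\Delta_\tau$, where $\Xi=\sum_{i\ge1}a_iY_{\tau+i}$ and $|\Delta_\tau|\le2\Lambda L/n$. The coefficient of $e_{\tau+1-d}$ in $\Xi$ is $p_da_1$, and $|p_d|=1$. If $\zeta\ne1$, then $|a_1|\to|\phi(0)|\,|1-\zeta|$. If $\zeta=1$, then $\omega=1$ and $L|a_1|\to|\phi'(0)|$. In both cases, (2) yields

$$\mathbb E|\Xi|^2\ge v|a_1|^2\ge L^{2-2k}/C. \tag{17}$$

On the event of Proposition 3.4, the triple $(\tau,L,\omega)$ is flagged as soon as $|\varepsilon_n\Xi|>C(\varsigma\sqrt{\log n}+L/n)$. By (16) and the choice of $L$, it is enough that

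$$L^{k-1}|\Xi|>CK^{1/2-m}+o(1),$$

where $C$ does not depend on $K$. By (17) and (8), this fails with probability at most $CK^{1/2-m}+o(1)$.

On the same event, every flagged window contains the jump. So if $(\tau,L,\omega)$ is flagged, then $|\hat\tau-\tau|\le L\le2K\ell_n$. Since (4) holds with probability tending to one and $K$ is arbitrary, both claims follow. ∎

### A.5. Proofs for Section 4

*Proof of Proposition 4.1.* Let $y$ be the solution (10) for $c=c(S_\tau)$. By (5), $\sigma Y=P(B)Te$ with $Te=\sigma e+\varepsilon y^\tau$. Here $\|T-I\|_{\mathrm F}^2\le C\varepsilon^2(n+n^{2m-1})$, so Lemma 3.1 gives the lower bound.

For $m\le1$, the upper bound was shown in Section 3.3. For $m\ge2$, choose $\zeta$ with $m_\zeta=m$ and let $k=k_\zeta$. Use the single statistic (3) with $\omega=\zeta$, $t=\lfloor n/2\rfloor$ and $L=t-1$. It does not depend on the constant mean. As in (16), $N_t=O_{\mathbb P}(n^{3/2-m-k})$.

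The argument for (17) shows that the term added by the jump has second moment at least

$$v\varepsilon_n^2|a_{\tau-t+1}|^2\ge\varepsilon_n^2n^{2-2k}/C .$$

This holds uniformly in $\tau$, because $\phi$ and $\phi'$ have no zero on $[-2/3,2/3]$. By (8), the test rejecting for $n^{k-1}|D_t|>(|\varepsilon_n|n^{1/2-m})^{1/2}$ has size tending to zero and power tending to one. ∎

*Proof of Proposition 4.2.* Extend $h$ by $h(0)$ to the left of $0$. We have $\sigma Y=P(B)(\sigma e)+\Delta(\sigma e)$, where

$$\Delta(x)_i=\sum_jp_j(\sigma_i/\sigma_{i-j}-1)\,x_{i-j}.$$

By Lemma 3.1, we may replace $\sigma e$ by $e$. The Lipschitz property gives $\mathbb E\Delta(e)_i^2\le C\varepsilon_n^2/n^2$.

Under both hypotheses, take $\mu_i=\Lambda\theta_i/(2n)$, where the $\theta_i$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $\mu\in\mathcal M_n$. The square root of this density has a square integrable weak derivative on $\mathbb R$. A shift by $x$ therefore has squared Hellinger distance at most $Cx^2$.

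Given $e$, the squared Hellinger distance between the laws of $\mu$ and $\mu+\Delta(e)$ is thus at most $Cn^2\sum_i\Delta(e)_i^2$. Its expectation is $O(n\varepsilon_n^2)=o(1)$. So the total variation distance between the two mixtures tends to zero. ∎

*Proof of Proposition 4.3.* Let $\xi_i$ be independent Bernoulli variables with mean $1/n$, independent of $e$. Put

$$Y_i^{(n)}=Y_i+\varepsilon_n\sum_{j=1}^d\xi_{i-j}\,c(S_{i-j})_j .$$

This process is centred and stationary, and $Y_0^{(n)}\to Y_0$ in every $L^p$. The variable $Y_i^{(n)}$ is a function of $e_{i-d},\dots,e_i$ and $\xi_{i-d},\dots,\xi_{i-1}$.

As $x\uparrow1$, the ratio $P(z)/P(xz)$ tends to one boundedly and almost everywhere on the unit circle. Hence each $e_i$ with $i\le0$ lies in the closed span of $(Y_j)_{j\le0}$. By time reversal, each $e_i$ with $i\ge k-d$ lies in the closed span of $(Y_j)_{j\ge k}$. The coefficient $\beta$ is subadditive over independent pairs of $\sigma$-fields (Doukhan [8, Section 1.1]). This gives $\beta_{Y^{(n)}}(k)\le\beta_Y(k)$ for $k>d$.

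Let $E_\tau$ be the event that $\xi_\tau=1$ and $\xi_i=0$ for all other $1-d\le i<n$. These events are disjoint, and their total probability over $\tau\in[n/4,3n/4]$ tends to $\exp(-1)/2>1/6$. Given $E_\tau$, the sample is $P(B)e+\varepsilon_nc(S_\tau)^\tau$.

The vectors $e$ and $\sigma e$ agree up to time $\tau$. By (5) and Lemma 3.1, this sample is therefore within $o(1)$ of $\sigma Y$ in total variation, uniformly in $\tau$. Hence, for large $n$,

$$\alpha\ge\tfrac16\min_\tau\mathbb E_{\varepsilon_n,\tau,0}\Psi-o(1).\qquad∎$$
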